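# Convergence Failure and Superpolynomial Lower Bounds for the DMIX Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kuchibhotla and Basu proposed DMIX, an analogue of the EM algorithm that fits finite mixtures by minimizing an arbitrary disparity. We study it in the convex case, where the components are known and only their weights are estimated. For smooth, strictly convex and bounded disparities, its behaviour is decided by whether the residual adjustment function (RAF) is bounded. If the RAF is unbounded, DMIX reaches the global minimum. For the version with nonnegative likelihood weights, the number of iterations is then bounded in terms of the accuracy and the number and total masses of the components alone. If the RAF is bounded, DMIX can fail with three normal components and compactly supported data, almost surely for all large samples. A target with full support restores convergence, but not polynomial running time: for every $m\ge2$ there are problems with $7m$ components and smallest target probability $e^{-L}$ that need at least $(L/L_0)^{m-1}$ iterations to reach accuracy $\gamma$, where $L_0$ and $\gamma$ depend only on $m$ and the disparity. For the symmetric chi-square and negative exponential disparities, accuracy $1/L$ can require $\exp\{c(\log L)^2/\log\log L\}$ iterations.

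**MSC 2010 subject classifications:** Primary 62F35, 90C25; secondary 62H30, 68Q25.

**Keywords and phrases:** Disparity, Finite mixture, MM algorithm, Residual adjustment function, Iteration complexity, Weighted likelihood.

## 1. Introduction

Minimum disparity estimation combines efficiency at the model with resistance to outliers (Beran, 1977; Lindsay, 1994). In mixture models it is usually computed by imitating the EM algorithm. Cutler and Cordero-Braña (1996) and Karlis and Xekalaki (1998) did so for the Hellinger distance. Kuchibhotla and Basu (n.d.), hereafter KB, extended the construction to every disparity and to their minimum distance weighted likelihood (MDWL) objective. They named the result DMIX, established its descent property, and appealed to Vaida (2005) for convergence to a stationary point. Li and Vidyashankar (2025) developed the same majorization for general latent structure models. They obtained stationarity of limit points and local contraction under regularity conditions, and showed the robustness benefits of a bounded RAF.

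The most favourable test of such an algorithm is the estimation of the weights of $J$ known components. The objective is then convex, so the bad local optima that trouble EM (Jin et al., 2016) are absent. Started from equal weights, EM has error at most $(\log J)/s$ after $s$ iterations, whatever the data and the components may be (Csiszár and Tusnády, 1984; see also Byrne and Lee, 2015). For power divergences, Daudel et al. (2021) and Daudel and Douc (2021) proved global convergence of the corresponding multiplicative updates, with an $O(1/s)$ rate for some powers under boundedness conditions. We know of no lower bound for DMIX in this convex case.

In this paper we determine which bounded disparities admit guarantees of this kind. The answer is exactly those with an unbounded RAF. This excludes the symmetric chi-square and negative exponential disparities, two of the three used in the numerical work of KB. For every bounded RAF we prove two negative results.

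1. DMIX can discard a necessary component in its first iteration and never approach a stationary point. The convergence claim in Section 5.1 of KB therefore needs an extra hypothesis.
2. When the target has full support, no component is discarded and DMIX converges. However, its running time is not bounded by any polynomial in the number of components, the reciprocal of the accuracy, and the logarithm of the reciprocal of the smallest target probability.

The second result is the main one. It rests on an asymmetry of the update: a weight can shrink by a factor of order $e^{-L}$ in one iteration, while it regrows only at a bounded rate. We arrange the components in a chain in which each one is being suppressed for as long as its predecessor is absent. Chains of multiplying delays have been used for nonconvex problems by Du et al. (2017) and Li et al. (2023). Here the objective is convex, and the delay is created by the exact minimization of the majorizer.

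The paper is organized as follows. Section 2 describes the algorithm. Section 3 settles when it converges. Section 4 proves the lower bound. Section 5 shows that no such bound exists for an unbounded RAF, and Section 6 lists some open questions.

## 2. Disparities and the DMIX Algorithm

### 2.1. Assumptions

Throughout, the function $C$ that generates the disparity satisfies the following conditions.

**(C1)** $C$ is continuous on $[-1,\infty)$ and has a continuous, positive second derivative on $(-1,\infty)$. Also, $C(0)=C'(0)=0$ and $C''(0)=1$.

**(C2)** $C'(\infty)<\infty$.

The finiteness of $C(-1)$ and $C'(\infty)$ says that the disparity is bounded, and is condition (B4) in the breakdown theorem of KB. The RAF is $A(\delta)=(1+\delta)C'(\delta)-C(\delta)$. For a real constant $k$, put

$$b(t)=A(1/t-1)+k,\qquad \psi(t)=\int_0^t b(u)\,du=C'(\infty)+k-\{tC(1/t-1)+k(1-t)\}.$$

Then $b'<0$ on $(0,\infty)$, $b(1)=k$ and $b(\infty)=k-C(-1)$. The limit $\bar b=b(0)$ is finite if and only if $A$ is bounded. The function $\psi$ is strictly concave, and both $|\psi(t)|$ and $t|b(t)|$ are $O(1+t)$.

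### 2.2. The Objective Function

A *problem* consists of a measure $\nu$, a function $g>0$ with $\int g\,d\nu\le1$, and functions $f_1,\dots,f_J\ge0$ with masses $M_j=\int f_j\,d\nu\in(0,\infty)$. For $w$ in the probability simplex, let

$$f_w=\sum_jw_jf_j,\qquad t_w=f_w/g,\qquad \Psi(w)=\int g\,\psi(t_w)\,d\nu .$$

The task is to maximize the concave function $\Psi$. We call $\max\Psi-\Psi(w)$ the *error* of $w$. Both objectives of KB have this form.

* **The MDWL objective.** Let $g_n$ be the kernel density estimate and $\nu$ the counting measure on the untrimmed observations. Take $g=1/n$, and let the $j$th function be $f_j(X_i)/\{ng_n(X_i)\}$. Then the MDWL objective is a constant minus $\Psi$. KB use $k=1$, and suggest $k=C(-1)$ to make the likelihood weights nonnegative.
* **The disparity.** Restrict densities $g,f_1,\dots,f_J$ to $\{g>0\}$ and take $k=C(-1)$. Then $\rho_C(g,f_w)=\int C(g/f_w-1)f_w$ is a constant minus $\Psi$.

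### 2.3. The Update

Let $\pi_j=w_jf_j/f_w$ be the posterior probabilities. By Jensen's inequality,

$$Q(v\mid w)=\int g\sum_{j:\,w_j>0}\pi_j\,\psi(v_jt_w/w_j)\,d\nu\le\Psi(v)$$

for all $v$ supported on $\{j:w_j>0\}$, with equality at $v=w$. DMIX moves from $w$ to the maximizer $w^+$ of $Q(\cdot\mid w)$ over these $v$. As in EM, a component of weight zero has zero posterior probability and keeps weight zero. The surrogate $Q$ is the one given by inequality (5.1) of KB. (Their subsequent display of $Z$ omits the posterior factor, which is needed for equality at $v=w$.) We write $w^0,w^1,\dots$ for the iterates.

Put $w_j^+=r_jw_j$ and

$$G_j(r)=\int f_j\,b(rt_w)\,d\nu .$$

Each $G_j$ is continuous and strictly decreasing on $(0,\infty)$, with limit $G_j(0)=M_j\bar b$. Since $\partial Q/\partial v_j=G_j(v_j/w_j)$, the update is characterized by $\sum_jw_jr_j=1$ and a multiplier $\lambda$ such that

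$$G_j(r_j)=\lambda\ \text{ if } r_j>0,\qquad G_j(0)\le\lambda\ \text{ if } r_j=0. \tag{2.1}$$

Moreover,

$$\Psi(w^+)-\Psi(w)\ \ge\ \sum_jw_j\int_1^{r_j}\{G_j(r)-\lambda\}\,dr, \tag{2.2}$$

and every term on the right is nonnegative.

If all $M_j$ are equal, changing $k$ only adds a constant to $Q$ and to $\Psi$. The iterates and their errors then do not depend on $k$.

## 3. Convergence Results

### 3.1. Iterates with Positive Weights

The next proof follows the usual pattern for multiplicative algorithms; compare Daudel and Douc (2021, Theorem 2).

**Theorem 3.1.** *Consider any problem, any $k$ and any positive starting weights. If $A$ is unbounded, or if $M_1=\dots=M_J$, then all weights remain positive and $\Psi(w^s)\to\max\Psi$.*

*Proof of Theorem 3.1.* If $A$ is unbounded, then $G_j(0)=\infty$. If the masses are equal, then all $G_j(0)$ are equal, and they exceed $\lambda$ because some $r_j$ is positive. In both cases (2.1) gives $r_j>0$ for every $j$.

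Let $w^s\to\bar w$ along a subsequence, and let $I=\{j:\bar w_j>0\}$. For $j\in I$ we have the bound $f_j|b(rt_w)|\le c(g+rf_w)/(rw_j)$. By dominated convergence and monotonicity, the functions $G_j^s$ converge locally uniformly on $(0,\infty)$ to the strictly decreasing function $\bar G_j$ belonging to $\bar w$.

The left side of (2.2) tends to zero. This forces $r_j^s\to1$ for $j\in I$. For instance, if $r_j^s\ge1+\eta$, the $j$th term is at least $w_j^s\int_1^{1+\eta}\{G_j^s(r)-G_j^s(1+\eta)\}\,dr$, which has a positive limit. The case $r_j^s\le1-\eta$ is the same. Hence, along the subsequence,

$$w^{s+1}\to\bar w,\qquad \lambda^s\to\bar G_j(1)=\int f_{\bar w}\,b(t_{\bar w})\,d\nu\quad(j\in I).$$

In particular, $\bar w$ maximizes $\Psi$ on the face indexed by $I$.

It follows that $w^{s+1}-w^s\to0$ along the whole sequence, so the set of limit points is connected. By strict concavity of $\psi$, the function $f_{\bar w}$ is determined almost everywhere by $I$. It therefore takes finitely many values on this connected set, and so takes a single value $\bar f$. Thus $f_{w^s}\to\bar f$ in $L_1$, and $\lambda^s\to\bar\lambda=\int\bar f\,b(\bar f/g)\,d\nu$.

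Suppose that $\int f_jb(\bar f/g)\,d\nu>\bar\lambda$ for some $j$. By monotone convergence, the inequality persists with $(1+\eta)\bar f$ in place of $\bar f$ on the left, for some $\eta>0$. As $b$ is bounded below, Fatou's lemma gives $G_j^s(1+\eta)>\lambda^s$ for all large $s$. Then $r_j^s>1+\eta$ for all large $s$, which is impossible because $0<w_j^s\le1$.

Consequently, for every $v$ in the simplex,

$$\Psi(v)-\Psi(\bar w)\le\int(f_v-\bar f)\,b(\bar f/g)\,d\nu\le0. \qquad\square$$

### 3.2. Failure for a Bounded Residual Adjustment Function

Let $g_n$ use a bounded, symmetric, compactly supported probability kernel. Assume that the bandwidth satisfies $h_n\to0$ and $nh_n/\log n\to\infty$, and that the trimming level is zero or tends to zero.

**Theorem 3.2.** *Let $A$ be bounded and $k>0$. There exist a compactly supported density $g$, component densities $f_1,f_2,f_3$ and $\gamma>0$ with the following property. For i.i.d. observations from $g$, almost surely for all large $n$, DMIX applied to the MDWL objective from equal weights has $w_3^s=0$ and error at least $\gamma$ for every $s\ge1$. One can arrange either of the following:*

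*(a) the components are normal with unit variance;*

*(b) $g$ is a contamination of $f_2$ by an arbitrarily small proportion of outliers.*

*Proof of Theorem 3.2.* Evaluate the functions $G_j$ at equal weights, and consider the conditions

$$\min\{G_1(3/2),G_2(3/2)\}>G_3(0),\qquad \max\Psi>\max_{w_3=0}\Psi. \tag{3.1}$$

In the first iteration $r_1+r_2+r_3=3$, so $r_j\le3/2$ for some $j\in\{1,2\}$. The first condition and (2.1) give $\lambda\ge G_j(3/2)>G_3(0)$, and hence $r_3=0$. The second condition then bounds the error from below at every later iteration.

In both examples $g$ will be constant on each of three separated intervals and zero elsewhere. Bernstein's inequality, a union bound over $i$ and the Borel–Cantelli lemma give $\max_i|g_n(X_i)-(K_{h_n}*g)(X_i)|\to0$ almost surely, where $K_{h_n}$ is the rescaled kernel. For small $h_n$, we have $K_{h_n}*g\ge g/2$ on the support of $g$, and $K_{h_n}*g=g$ except within $O(h_n)$ of the endpoints. Thus eventually nothing is trimmed, the values $g_n(X_i)$ are bounded away from zero, and

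$$n^{-1}\sum_i|g_n(X_i)-g(X_i)|\to0.$$

Since $b$ is bounded and continuous, the strong law shows that the sample versions of $\Psi$ (uniformly in $w$), $G_j(3/2)$ and $G_3(0)$ converge to their population versions, which are integrals over $\{g>0\}$. It suffices to verify (3.1) for the latter.

*(a)* Put $\Delta=b(3/4)-k>0$, and define $u,q>0$ by $\bar bu=k/2$ and $\bar bq=k+\Delta/4$. Let $f_1,f_2,f_3$ be the unit variance normal densities with means $\sqrt{2\log2}$, $0$ and $-D$. Note that $f_1(0)=f_2(0)/2$.

Let $g$ put masses $\tau$, $(1-\tau)/2$ and $(1-\tau)/2$ uniformly on intervals centred at $0$, $D$ and $-D$. The respective lengths are $\tau/f_2(0)$, $\tau u/f_1(D)$ and $\tau q/f_3(-D)$. As $\tau\to0$, the ratio $t_w$ tends to $f_w(0)/f_2(0)$ on the first interval and to zero on the other two. Hence, uniformly in $w$,

$$\frac{\Psi(w)}\tau\to\psi\!\left(\frac{f_w(0)}{f_2(0)}\right)+\bar b\left\{u\frac{f_w(D)}{f_1(D)}+q\frac{f_w(-D)}{f_3(-D)}\right\}.$$

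As $D\to\infty$, the right side tends uniformly to

$$\Psi_\infty(w)=\psi(w_1/2+w_2)+\bar b(uw_1+qw_3).$$

In the same iterated limit,

$$G_1(3/2)/\tau\to k+\Delta/2,\qquad G_2(3/2)/\tau\to k+\Delta,\qquad G_3(0)/\tau\to k+\Delta/4.$$

The gradient of $\Psi_\infty$ at $(0,1,0)$ is $(k,k,k+\Delta/4)$. So this vertex maximizes $\Psi_\infty$ on the face $w_3=0$, but not on the simplex. Both inequalities in (3.1) are strict in the limit, and therefore hold for a large $D$ and a small $\tau$.

*(b)* Take four separated unit intervals, and densities that are constant on each, with masses

$$g=(1-2\varepsilon,\varepsilon,\varepsilon,0),\qquad f_1=(1-\eta,u,0,\eta-u),$$

$$f_2=(1,0,0,0),\qquad f_3=(0,0,q,1-q).$$

Fix $\varepsilon$ small enough that $\lambda_*=b(1/(1-2\varepsilon))>0$, and set $u=\eta\lambda_*/\bar b$. As $\eta\to0$, for a constant $c>0$,

$$G_2(3/2)=b\!\left(\frac{1-\eta/2}{1-2\varepsilon}\right)=\lambda_*+c\eta+o(\eta),$$

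$$G_1(3/2)=(1-\eta)G_2(3/2)+u\,b\!\left(\frac u{2\varepsilon}\right)=\lambda_*+c\eta+o(\eta).$$

Choose $q$ so that $G_3(0)=\bar bq=\lambda_*+c\eta/2$. For small $\eta$ we have $q<1$, and the first condition in (3.1) holds. The gradient of $\Psi$ at $(0,1,0)$ is $(\lambda_*,\lambda_*,\bar bq)$, which gives the second. $\square$

**Remark 3.1** For $k>0$, Theorems 3.1 and 3.2 show that DMIX solves every MDWL problem with known components if and only if $A$ is unbounded. In Theorem 3.2 no limit point is stationary, even in the constrained sense, because stationary points of a concave function are maximizers. The computed estimator is also inconsistent for the maximizer of the population objective. With $k=C(-1)$, the population problems are counterexamples for the disparity $\rho_C$ itself.

## 4. A Lower Bound on the Number of Iterations

In Theorem 3.2 the components put mass where there are no data. The obvious remedy is a target with full support. All masses $M_j$ then equal one, so the value of $k$ is immaterial, no weight ever vanishes, and Theorem 3.1 guarantees convergence. The next result shows how slow that convergence can be.

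**Theorem 4.1.** *Let $A$ be bounded and $m\ge2$. There are constants $\gamma>0$ and $L_0<\infty$, depending only on $C$ and $m$, with the following property. For every $L\ge L_0$ there are probability vectors $g,f_1,\dots,f_{7m}$ on $m+2$ points, with $\min_xg(x)=e^{-L}$, such that DMIX started from equal weights satisfies*

$$\rho_C(g,f_{w^s})-\min_w\rho_C(g,f_w)\ge\gamma\qquad\text{for all } s<(L/L_0)^{m-1}.$$

In particular, there is no iteration bound of the form $F(J,\gamma)L^c$ with a constant exponent $c$, whatever the function $F$.

### 4.1. The Construction

Take $k=C(-1)$, so that $b$ decreases from $\bar b<\infty$ to zero. Define

$$\beta(t)=b(t)-b(3),\qquad a=\int_2^3\beta(t)\,dt,\qquad \kappa=\frac1{6m},\qquad \vartheta=\frac{\kappa a}{4\bar b}.$$

Then $0<a<\bar b$, and $\beta\ge a$ on $[0,2]$. Choose $\tau\in(0,1/4]$ such that $\bar b-b(4\tau)\le a\vartheta^m/16$. For $1\le l\le m$, put

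$$\epsilon_l=\tau\vartheta^l,\qquad q_l=\epsilon_l/\kappa,\qquad \eta=a\epsilon_m/16.$$

These choices give

$$q_1\le\tau/4,\qquad \sum_l\epsilon_l\le q_1/6,\qquad \bar bq_{l+1}=a\epsilon_l/4,\qquad \tau\{\bar b-b(4\tau)\}\le\eta. \tag{4.1}$$

Define $R$ by $b(R)=\eta$; then $R\ge2$. Since $b(e^x)$ is uniformly continuous, we can choose $\zeta\in(0,1/4]$ such that

$$b(t)-b\big((1+\zeta)^2t\big)\le\frac{\eta}{m\epsilon_1}\qquad\text{for all }t>0. \tag{4.2}$$

With $\underline b=\min_{[1,1/\kappa]}|b'|>0$, let

$$B=\frac{2\bar bR}{\kappa\eta},\qquad N=\frac{2\bar b}{\epsilon_m\underline b\,\zeta^2},\qquad H=\frac{3(N+2)\log(3m)}\zeta,\qquad L_0=H\log B. \tag{4.3}$$

None of these constants depends on $L$. Fix $L\ge L_0$, so that $e^L\ge B$.

The sample space is $\{1,\dots,m,\ast,\circ\}$. Let $g(l)=\epsilon_l$ and $g(\circ)=e^{-L}$, and put the remaining mass, which is at least $1/2$, at $\ast$. The smallest of these probabilities is $e^{-L}$.

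There are $m+1$ distinct components. On $\{1,\dots,m\}$, the component $f_0$ has $f_0(l)=\epsilon_l$. For $l\ge1$, the component $f_l$ has mass $q_l$ at $l$ and no mass at the other $m-1$ points. Writing $\mu_j=\sum_{l\le m}f_j(l)\le\tau/4$, set

$$f_j(\ast)=\tau-\mu_j\,b(3)/\bar b\in[3\tau/4,\tau].$$

The remaining mass of $f_j$, which is at least $1/2$, is placed at $\circ$.

The mixture consists of $6m$ copies of $f_0$ and one copy of each of $f_1,\dots,f_m$. Identical components receive identical updates, so we merge the copies and denote their total weight by $w_0$. Initially $w_0=6/7$ and $w_l=1/(7m)$.

We track the ratios

$$z_l=\frac{w_l}{\kappa w_0},$$

all of which start at $1$. An iteration multiplies $z_l$ by $r_l/r_0$. Writing $t_x$ for $t_w(x)$, we have

$$t_l=w_0+w_l/\kappa=w_0(1+z_l)\le1/\kappa,\qquad 3\tau/4\le t_\ast\le2\tau,\qquad e^L/2\le t_\circ\le e^L.$$

The choice of $f_j(\ast)$ gives

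$$G_j(r)=\tau\bar b+\sum_{l\le m}f_j(l)\beta(rt_l)-f_j(\ast)\{\bar b-b(rt_\ast)\}+f_j(\circ)\,b(rt_\circ).$$

In a given iteration, put $\sigma=\lambda-\tau\bar b$, $y_l=r_0t_l$ and $u_l=r_lt_l$. By Theorem 3.1, $G_j(r_j)=\lambda$ for all $j$. Using (4.1), we obtain

$$\sigma\ge\sum_l\epsilon_l\beta(y_l)-\eta\qquad\text{if }r_0\le2, \tag{4.4}$$

$$\sigma\le q_l\beta(u_l)+b(r_le^L/2)\qquad\text{for }1\le l\le m. \tag{4.5}$$

As $e^L\ge2R/\kappa$, the last term in (4.5) is at most $\eta$ whenever $r_l\ge\kappa$.

### 4.2. Growth and Suppression of the Weights

**Lemma 4.1.** *In every iteration, $r_0\ge2\kappa$ and $r_l/r_0\le B$ for all $l$.*

*Proof.* Suppose that $r_0<2\kappa$. Then every $y_l$ is at most $2$, and (4.4) gives $\sigma\ge a\epsilon_1-\eta>\eta$. If some $w_l^+\ge3\kappa$ with $l\ge1$, then $r_l\ge\kappa$ and $u_l\ge3$, so (4.5) gives $\sigma\le\eta$. This is impossible. Hence $w_0^+\ge1-3m\kappa=1/2$, which contradicts $r_0<2\kappa$.

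Next, some component has $r_j\le1$, and therefore

$$\lambda\ge G_j(1)\ge\tfrac34\tau\,b(2\tau)>\tau\bar b/2.$$

If $r_l\ge2R/\tau$, then $r_lt_\ast$ and $r_lt_\circ$ are both at least $R$. This would give $\lambda\le\mu_l\bar b+\eta<\tau\bar b/2$. Thus $r_l<2R/\tau$, and $r_l/r_0\le R/(\kappa\tau)\le B$. $\square$

Call an iteration *calm* if

$$r_0\le2\qquad\text{and}\qquad y_i\le\max\{3,(1+\zeta)^2u_i\}\quad\text{for all }1\le i\le m.$$

**Lemma 4.2.** *If $l<m$ and a calm iteration starts with $z_l\le1$, then $r_{l+1}/r_0\le Be^{-L}$.*

*Proof.* We bound the terms in (4.4). Since $y_l=w_0^+(1+z_l)\le2$, the $l$th term is at least $a\epsilon_l$. Terms with $y_i\le3$ are nonnegative.

If $y_i>3$, calmness gives $u_i\ge1$, and hence $r_i\ge\kappa$. By (4.2) and (4.5),

$$\epsilon_i\beta(y_i)\ge\epsilon_i\beta(u_i)-\eta/m\ge\kappa(\sigma-\eta)-\eta/m.$$

There are at most $m$ such terms, and $m\kappa=1/6$. Therefore

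$$\sigma\ge a\epsilon_l-|\sigma|/6-3\eta.$$

Since $\eta\le a\epsilon_l/16$, this implies $\sigma\ge a\epsilon_l/2$.

Now apply (4.5) to component $l+1$. By (4.1),

$$b(r_{l+1}e^L/2)\ge a\epsilon_l/2-\bar bq_{l+1}=a\epsilon_l/4>\eta.$$

Hence $r_{l+1}\le2Re^{-L}$. As $r_0\ge2\kappa$, the claim follows. $\square$

**Lemma 4.3.** *For every $T\ge1$, at least $T/H$ of the first $T$ iterations are calm.*

*Proof.* Consider an iteration that has $r_0\le1+\zeta$ but is not calm. For some $i$ we have $y_i>3$ and $r_0>(1+\zeta)^2r_i$. The first inequality gives $t_i\ge2$, and hence $w_i\ge\kappa$. The second gives $r_i<r_*$, where $r_*=1/(1+\zeta)$. By (2.2), this iteration increases $\Psi$ by at least

$$\kappa\int_{r_*}^1\{G_i(r_*)-G_i(r)\}\,dr\ \ge\ \kappa q_i\int_{r_*}^1 2\underline b\,(r-r_*)\,dr\ \ge\ \epsilon_m\underline b\,\zeta^2/2.$$

Since $0\le\Psi\le\bar b$, there are at most $N$ such iterations in total.

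Among the first $T$ iterations, let $T'$ have $r_0\le1+\zeta$, and let $T''$ be calm. Then $T'\le T''+N$. The first iteration is calm, because it has $r_0\le7/6$ and all $y_i\le2$. So $T''\ge1$, and $1+T'\le(N+2)T''$.

By Lemma 4.1,

$$1\ge w_0^T\ge\tfrac12(2\kappa)^{T'}(1+\zeta)^{T-T'}.$$

Taking logarithms and using $\log(1+\zeta)\ge\zeta/2$, we find

$$T\le\frac{3\log(3m)}{\zeta}(1+T')\le HT''. \qquad\square$$

**Lemma 4.4.** *Every $w$ with $z_m\le1$ has error at least $13\eta$.*

*Proof.* The definition of $f_j(\ast)$ gives

$$\Psi(w)=\tau\bar b+\sum_l\epsilon_l\int_0^{t_l}\beta(t)\,dt-g(\ast)\int_0^{t_\ast}\{\bar b-b(t)\}\,dt+e^{-L}\psi(t_\circ).$$

The subtracted term lies in $[0,\eta]$ by (4.1). The last term lies in $[0,2\eta]$, because $\psi(t)\le\bar bR+\eta t$ and $e^L\ge\bar bR/\eta$.

Each integral $\int_0^{t_l}\beta$ is largest at $t_l=3$. All these maxima are attained together at the point of the simplex with $v_0=3/5$ and $v_l=12\kappa/5$. If $z_m\le1$, then $t_m\le2$, and the $m$th term falls short of its maximum by at least $a\epsilon_m=16\eta$. Thus $\Psi(v)-\Psi(w)\ge16\eta-3\eta$. $\square$

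*Proof of Theorem 4.1.* Let $T_l$ be the first $s$ with $z_l^s>1$, or $\infty$ if there is none. Then $T_1\ge1$.

Fix $l<m$. Every iteration multiplies $z_{l+1}$ by at most $B$, by Lemma 4.1. Each calm iteration among the first $T_l$ multiplies it by at most $Be^{-L}$, by Lemma 4.2. Lemma 4.3 therefore gives

$$\log z_{l+1}^s\le s\log B-\frac LH\min(s,T_l)=\left\{s-\frac L{L_0}\min(s,T_l)\right\}\log B.$$

The right side is nonpositive for all $s\le(L/L_0)T_l$. Hence $T_{l+1}\ge(L/L_0)T_l$, and $T_m\ge(L/L_0)^{m-1}$. Lemma 4.4 completes the proof with $\gamma=13\eta$. $\square$

### 4.3. The Symmetric Chi-Square and Negative Exponential Disparities

These disparities are generated by $C(\delta)=\delta^2/(\delta+2)$ and $C(\delta)=e^{-\delta}-1+\delta$, respectively.

**Corollary 4.1.** *For either disparity there is $c>0$ such that the following holds for all large $L$. There are probability vectors as in Theorem 4.1, with $O(\log L)$ components and sample points and with $\min_xg(x)=e^{-L}$, for which DMIX from equal weights needs at least*

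$$\exp\{c(\log L)^2/\log\log L\}$$

*iterations to reach error $1/L$.*

*Proof.* The two derivatives are $b'(t)=-8/(1+t)^3$ and $b'(t)=-t^{-3}e^{1-1/t}$. In both cases $(1+t)^3|b'(t)|$ is bounded on $(0,\infty)$ and is bounded away from zero on $[1,\infty)$.

We may therefore take $\tau$ of order $\vartheta^m$ and $\zeta$ of order $\vartheta^{m-1}/m$, where $\vartheta$ is of order $1/m$. Also, $1/\underline b=O(m^3)$ and $R=O(\eta^{-1/2})$. By (4.3), both $L_0$ and $1/\gamma$ are at most $m^{c_1m}$ for a constant $c_1$.

Choose the largest $m$ with $m^{2c_1m}\le L$. Then $m$ is of order $\log L/\log\log L$, $\gamma\ge L^{-1/2}$, and $(L/L_0)^{m-1}\ge L^{(m-1)/2}$. $\square$

**Remark 4.1** The difficulty lies in the algorithm and not in the optimization problem. For both disparities $\Lambda=\sup_tt|b'(t)|$ is finite. For probability vectors and any direction $v$, the Cauchy–Schwarz inequality gives

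$$-v^\top\nabla^2\Psi(w)\,v=\sum_xt_w|b'(t_w)|\,\frac{f_v^2}{f_w}\le\Lambda\sum_j\frac{v_j^2}{w_j}.$$

For a concave function satisfying this inequality, the update $w_j^+\propto w_j\exp\{\partial_j\Psi(w)/\Lambda\}$ from equal weights has error at most $\Lambda(\log J)/s$ (Bauschke et al., 2017; Lu et al., 2018). On the problems of Corollary 4.1 it reaches error $1/L$ in $O(L\log\log L)$ iterations.

## 5. Unbounded Residual Adjustment Functions

Boundedness of $A$ is exactly the hypothesis that Theorem 4.1 needs. Without it, the number of iterations is bounded uniformly in $L$. The proof uses the standard measure of Blackwell (1951) to make the set of problems compact.

**Theorem 5.1.** *Let $A$ be unbounded and $k=C(-1)$. For every $J$, $M$ and $\gamma>0$ there is an integer $S$ with the following property. On every problem with $J$ components of masses at most $M$, DMIX started from equal weights has error less than $\gamma$ after $S$ iterations. In particular, with $M=1$, this covers $\rho_C$ for densities on any sample space.*

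*Proof of Theorem 5.1.* Here $\psi$ is increasing, $\psi(0)=0$ and $\psi(t)/t\to0$ as $t\to\infty$. The function $P(x,y)=x\psi(y/x)$, with $P(0,y)=0$, is therefore continuous on $[0,\infty)^2$. It is homogeneous of degree one, nondecreasing in each argument, and zero on both axes.

Push the measure $(g+\sum_jf_j)\,d\nu$ forward under the map $(g,f_1,\dots,f_J)/(g+\sum_jf_j)$. This gives a measure $\xi$ of mass at most $1+JM$ on the compact simplex in $\mathbb R^{J+1}$. Denote the coordinates of that simplex again by $g,f_1,\dots,f_J$. By homogeneity,

$$\Psi_\xi(w)=\int P(g,f_w)\,d\xi,\qquad Q_\xi(v\mid w)=\int\sum_jP(g\pi_j,v_jf_j)\,d\xi,$$

where $\pi_j=0$ if $f_w=0$.

Suppose the theorem fails. Then there are problems $\xi_n$ whose iterates $w_n^s$ have error at least $\gamma$ for all $s\le n$. Pass to a subsequence along which $\xi_n\to\xi$ weakly and $w_n^s\to w^s$ for each $s$. Since $\Psi_{\xi_n}\to\Psi_\xi$ uniformly,

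$$\max\Psi_\xi-\Psi_\xi(w^s)\ge\gamma\qquad\text{for all }s. \tag{5.1}$$

Let $U=\{j:\xi(g>0,f_j>0)>0\}$. This set is nonempty, since otherwise $\Psi_\xi\equiv0$.

Assume that $w_j^s>0$ for all $j\in U$, which is true for $s=0$. The integrand of $Q$ is bounded. It is jointly continuous in the coordinates, $v$ and $w$ wherever $f_w>0$, or $g=0$, or all $f_j$ vanish. At $w=w^s$, every other point has $g>0$ and $f_j>0$ for some $j\notin U$, so these points form a $\xi$-null set. By the extended continuous mapping theorem,

$$Q_{\xi_n}(v_n\mid w_n^s)\to Q_\xi(v\mid w^s)\qquad\text{whenever }v_n\to v.$$

Hence $w^{s+1}$ maximizes $Q_\xi(\cdot\mid w^s)$ over the simplex. This function does not depend on $v_j$ for $j\notin U$. For $j\in U$ it is strictly increasing in $v_j$, with infinite slope at zero. So $w^{s+1}$ is positive exactly on $U$.

By induction, $(w^s)_{s\ge1}$ is a DMIX sequence with positive weights for the problem formed by the components in $U$ on $\{g>0\}$. By Theorem 3.1, $\Psi_\xi(w^s)$ tends to the maximum over the face indexed by $U$. This is the maximum over the whole simplex, because $\psi$ is increasing and the other components contribute nothing. This contradicts (5.1). $\square$

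## 6. Conclusions and Future Work

For known components and disparities satisfying (C1) and (C2), the convergence theory of DMIX extends exactly as far as the unbounded RAFs. These include the Hellinger distance, for which the algorithm was first designed. Every bounded RAF admits both outright failure and superpolynomial delay. Any general guarantee for DMIX with estimated component parameters must exclude these examples, since known components are a special case.

Several questions remain open. The problems in Theorem 4.1 are far from the model, and their accuracy $\gamma$ decreases with $m$. We do not know whether superpolynomial delay occurs at a fixed accuracy or close to the model. Theorem 5.1 gives no explicit value of $S$, and it would be useful to relate $S$ to the growth of $A$. Finally, our results concern exact minimization of the majorizer. They do not cover variants that take a single approximate step in the weights, such as Algorithm 1 of Li and Vidyashankar (2025). Remark 4.1 shows that a more cautious step can be far better than the exact one.

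## References

Bauschke, H. H., Bolte, J., and Teboulle, M. (2017). A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, 42(2):330–348.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Ann. Statist.*, 5(3):445–463.

Blackwell, D. (1951). Comparison of experiments. In *Proc. Second Berkeley Sympos. Math. Statist. Probab.*, pages 93–102.

Byrne, C. L. and Lee, J. S. (2015). Alternating minimization, proximal minimization and optimization transfer are equivalent. arXiv:1512.03034.

Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, Supplement 1:205–237.

Cutler, A. and Cordero-Braña, O. I. (1996). Minimum Hellinger distance estimation for finite mixture models. *J. Amer. Statist. Assoc.*, 91(436):1716–1723.

Daudel, K. and Douc, R. (2021). Mixture weights optimisation for alpha-divergence variational inference. arXiv:2106.05114.

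Daudel, K., Douc, R., and Portier, F. (2021). Infinite-dimensional gradient-based descent for alpha-divergence minimisation. *Ann. Statist.*, 49(4):2250–2270.

Du, S. S., Jin, C., Lee, J. D., Jordan, M. I., Póczos, B., and Singh, A. (2017). Gradient descent can take exponential time to escape saddle points. In *Adv. Neural Inf. Process. Syst. 30*.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. In *Adv. Neural Inf. Process. Syst. 29*.

Karlis, D. and Xekalaki, E. (1998). Minimum Hellinger distance estimation for Poisson mixtures. *Comput. Statist. Data Anal.*, 29(1):81–103.

Kuchibhotla, A. K. and Basu, A. (n.d.). A minimum distance weighted likelihood method of estimation. Manuscript, Indian Statistical Institute, Kolkata.

Li, G., Wei, Y., Chi, Y., and Chen, Y. (2023). Softmax policy gradient methods can take exponential time to converge. *Math. Program.*, 201:707–802.

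Li, L. and Vidyashankar, A. N. (2025). Divergence-minimization for latent-structure models: monotone operators, contraction guarantees, and robust inference. arXiv:2511.17974.

Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Ann. Statist.*, 22(2):1081–1114.

Lu, H., Freund, R. M., and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28(1):333–354.

Vaida, F. (2005). Parameter convergence for EM and MM algorithms. *Statist. Sinica*, 15(3):831–840.
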